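# Relayed Online Mirror Descent and the Price of Concurrency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with $N$ agents that are activated adversarially and communicate only with their neighbors in a graph. Even for a single task, the optimal regret was only known to lie between $\sqrt{\alpha_2T}$ and $\sqrt{\gamma T}$, where $\alpha_2$ is the twice-independence number of the graph and $\gamma$, which can be arbitrarily larger, is its domination number. We introduce Relay-OMD, whose regret is at most $(c+\sigma\sqrt{N-1})\sqrt T$, where $\sigma^2$ is the task variance and $c$ depends on $\alpha_2$ alone. Hence, a family of networks admits the regret rate of the complete graph if and only if $\alpha_2$ is bounded on it. A second instance of the algorithm achieves $c=(\alpha_2\log NT)^{O(\log\alpha_2)}$. We also show that the rate $\sqrt{\alpha_2T}$ is not attainable: on some graphs, every algorithm suffers regret $\Omega(\alpha_2\sqrt T)$.

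## 1 Introduction

In networked online learning, agents sit on the nodes of a graph $G$, and an adversary decides which of them predicts next. The active agent may exchange messages with its neighbors, so feedback travels only as fast as the adversary lets it. This describes sensor networks and other decentralized systems in which devices communicate only when they are solicited.

Achddou et al. (2024) analyzed this protocol on arbitrary graphs. When all agents share one task, their upper bound is of order $\sqrt{\gamma T}$, where $\gamma$ is the domination number of $G$. Their lower bound is of order $\sqrt{\alpha_2T}$, where $\alpha_2$ is the largest number of nodes at pairwise distance at least $3$. The two can be far apart, since $\gamma$ may grow polynomially with the number $N$ of agents while $\alpha_2\le3$. This leaves two questions open. *Does $\alpha_2$ control the regret? If so, is $\sqrt{\alpha_2T}$ the right rate?*

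In this work, we answer yes to the first question and no to the second. To handle multiple tasks, we follow MT-OMD, the multitask algorithm of Cesa-Bianchi et al. (2022), in which every update reaches every agent at once. Its interaction matrix combines a component shared by all tasks with a component private to each task. The private component pays for the deviations of the task comparators from their mean. Within our shared component, similar terms pay for a different deviation, namely that of each agent's *outdated view* from the true shared iterate. In other words, we solve a single-task problem on a network by treating groups of time steps as artificial tasks.

The main challenge is that an agent cannot tell whether other agents are working in parallel from the same information. We therefore design tasks that are recognizable from local information and that contain less concurrency than the original problem, which allows a recursion. We also modify the shared component so that it never loses more than a small fraction of its past gains, because unseen agents may all be making the same loss. Our lower bound exploits this same phenomenon.

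Section 2 presents the setting and the algorithm. Section 3 contains the upper and lower bounds, and Section 4 discusses implementation.

**Related work.** Interaction matrices were introduced in online learning by Cavallanti et al. (2010). Cesa-Bianchi et al. (2020) study agents that pass their losses to their neighbors, and bound the regret under adversarial activations by means of a clique cover. Hsieh et al. (2022) and van der Hoeven et al. (2022) obtain bounds in terms of delays. These are not informative here, as a constant fraction of the feedback may never reach a given agent. Gatmiry and Schneider (2024) consider general visibility relations between time steps, but the relation is known in advance. In online chain partitioning (Felsner, 1997; Bosek and Krawczyk, 2015), the partial order is revealed over time, but to a central algorithm that sees every earlier element. Our agents have neither advantage.

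Several of our tools are borrowed. Bounding regret through gains follows McMahan and Orabona (2014), and constraints are handled as in Cutkosky and Orabona (2018) and Cutkosky (2020). Our nested epochs are an order-theoretic form of the ranks that Wright (2012) assigns to the hyperplanes of a cube complex. Potentials involving a running maximum appear in drawdown control (Grossman and Zhou, 1993) and in pathwise Doob inequalities (Acciaio et al., 2013). Lemmas 9 and 10 adapt arguments of Garsia et al. (1970) and Young (1936) to partial orders.

Our protocol is that of Achddou et al. (2024), and we measure task similarity by the global variance that appears in their lower bound. Their upper bounds in terms of local variances are not subsumed by ours, and their messages are much shorter.

## 2 Online Learning on Networks

We first state the problem, and then describe our approach.

**Problem formulation and reminders on MT-OMD.** Let $G$ be an undirected graph on $N\ge2$ agents, let $V$ be the unit ball of $\mathbb R^d$, and let $\|\cdot\|$ be the Euclidean norm. At each time step $t\le T$, the adversary activates an agent $i_t$. This agent fetches information from its neighbors, predicts $x_t\in V$, and observes a subgradient $g_t$ of a convex loss $\ell_t$ at $x_t$, with $\|g_t\|\le1$. It then sends information to its neighbors. There is no other communication, and agents have no access to the global index $t$.

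For $\boldsymbol u=(u_1,\dots,u_N)\in V^N$ with mean $\bar u$, the regret and the set of comparators are
$$R_T(\boldsymbol u)=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u_{i_t})\big),\qquad \boldsymbol V_\sigma=\Big\{\boldsymbol u\in V^N:\ \frac1{N-1}\sum_{i=1}^N\|u_i-\bar u\|^2\le\sigma^2\Big\}.$$
The single-task problem is the case $\sigma=0$. For $\sigma\le1$ and large enough $d$ and $T$, Achddou et al. (2024) show that, on every graph, every algorithm can be forced to suffer
$$\sup_{\boldsymbol u\in\boldsymbol V_\sigma}R_T(\boldsymbol u)\ge\frac13\max\Big\{\sqrt{1+\sigma^2(N-1)},\ \sqrt{\alpha_2}\Big\}\sqrt T.\tag{1}$$

On the complete graph, MT-OMD matches (1) up to a constant. Consider its Euclidean instance without projections, whose inverse interaction matrix has the form $a\mathbb 1\mathbb 1^\top+bI_N$. With $z_t=-g_t$, it predicts $x_t=a\sum_{s<t}z_s+b\sum_{s<t:\,i_s=i_t}z_s$, so that
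$$\sum_t\langle x_t,z_t\rangle=\frac a2\Big\|\sum_tz_t\Big\|^2+\frac b2\sum_{i=1}^N\Big\|\sum_{t:\,i_t=i}z_t\Big\|^2-\frac{a+b}2\sum_t\|z_t\|^2.\tag{2}$$
The algorithm earns the squared gradient sum of *every* task, and pays only for the diagonal of the matrix. On a general graph, the private part of $x_t$ is still available, but the shared part is not.

**A relayed extension.** Let $\prec$ be the smallest transitive relation on time steps such that $s\prec t$ whenever $s<t$ and $i_s,i_t$ are at distance at most $2$. This is the causal order of the execution (Lamport, 1978). Information can reach step $t$ only from steps $s\prec t$. Conversely, if agents relay all they know, then $i_t$ knows all these steps and how they are ordered. A step is identified by its *name*, made of its agent and of that agent's activation count.

The *width* of a partial order is the size of its largest antichain. Incomparable steps have agents at distance at least $3$, so the causal order has width at most $\alpha_2$.

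We write ${\downarrow}t=\{s:s\preceq t\}$, ${\uparrow}s=\{t:t\succeq s\}$, $[s,t]={\uparrow}s\cap{\downarrow}t$, and ${\downarrow}A=\bigcup_{t\in A}{\downarrow}t$. A set $D$ is a *down-set* if ${\downarrow}D=D$, and its complement is then an *up-set*. A set is *convex* if it contains $[s,t]$ whenever it contains $s$ and $t$. Given vectors $z_t$, let
$$S(A)=\sum_{t\in A}z_t,\qquad Z(A)=\sum_{t\in A}\|z_t\|^2.$$

**Definition 1.** A *causal strategy* assigns to each element $t$ of a finite partial order a vector $h_t$ that depends only on the ordered set ${\downarrow}t$, its names, and the vectors $(z_s)_{s\prec t}$. It is *$(w,\rho)$-profitable* if, for every order $P$ of width at most $w$ with at most $T$ elements, and for all vectors $(z_t)_{t\in P}$, its *gain* satisfies
$$\sum_{t\in P}\langle h_t,z_t\rangle\ge\|S(P)\|^2-\rho Z(P).$$

Relay-OMD replaces the shared part of MT-OMD by a causal strategy. Writing $\mathrm{Proj}(x,\tau)$ for the projection of $x$ onto the centered ball of radius $\tau$, it predicts
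$$x_t=\mathrm{Proj}(\tilde x_t,1),\qquad\tilde x_t=\eta\,h_t+\eta'\sum_{s<t:\,i_s=i_t}z_s.\tag{3}$$
It then relays the vector
$$z_t=-g_t+\min\{0,\langle g_t,\nu_t\rangle\}\,\nu_t,\tag{4}$$
where $\nu_t=x_t$ if $\|\tilde x_t\|>1$, and $\nu_t=0$ otherwise. On a total order, $h_t=2\sum_{s<t}z_s$ is $(1,1)$-profitable, and $\tilde x_t$ has the form used in (2).

## 3 Regret Analysis

We begin with a general theorem, which we then instantiate with two strategies. Complete proofs are in Appendix A.

**Theorem 1.** *Let $w\ge\alpha_2$, and let $h$ be $(w,\rho)$-profitable. Set $\eta=1/(2\sqrt{\rho T})$ and $\eta'=\sigma\sqrt{(N-1)/T}$. Then, for all activations and losses, Relay-OMD satisfies for all $\boldsymbol u\in\boldsymbol V_\sigma$*
$$R_T(\boldsymbol u)\le\big(\sqrt\rho+\sigma\sqrt{N-1}\big)\sqrt T.$$

The network and the task variance thus enter through separate terms. It remains to construct profitable strategies.

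### 3.1 Epochs as Tasks

**Proposition 2.** *For every $w\ge1$, there is a $(w,\rho)$-profitable strategy with $\rho=w(8w)^{4w}$. With $w=\alpha_2$, Relay-OMD therefore satisfies for all $\boldsymbol u\in\boldsymbol V_\sigma$*
$$R_T(\boldsymbol u)\le\Big((8\alpha_2)^{2\alpha_2+1}+\sigma\sqrt{N-1}\Big)\sqrt T.$$

*Proof sketch.* Suppose that no step sees more than $k$ concurrent steps. A step enters a new epoch once it has seen $k$ concurrent steps of the current one. Within an epoch, no step sees more than $k-1$ concurrent steps. By induction, we can then treat each epoch as a task and earn its squared sum, as in (2). Moreover, within the past of any step, two epochs whose indices differ by at least $2$ are fully ordered. The shared component thus acts on the epoch sums with a delay of one, and the private gains cover the cost of this delay. ∎

The constant grows quickly with $\alpha_2$, but it depends on nothing else. This identifies the networks on which the multitask acceleration of MT-OMD survives.

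**Corollary 3.** *For any family $\mathcal G$ of graphs, the following are equivalent.*

1. *The parameter $\alpha_2$ is bounded on $\mathcal G$.*
2. *There is a constant $C$ such that, for all $G\in\mathcal G$ and all $d,T,\sigma$, some algorithm has regret at most $C\sqrt{1+\sigma^2(N-1)}\sqrt T$ on $\boldsymbol V_\sigma$.*

Indeed, one implication is Proposition 2, and the other is (1) with $\sigma=0$. The next result separates our bound from those based on covering the graph. It also applies to the clique cover method run on $G^2$, the graph joining agents at distance at most $2$.

**Proposition 4.** *For all large $n$, there is a graph $G$ with $N\le n^2$ and $\alpha_2\le3$, such that $\gamma\ge n/2$ and every clique cover of $G^2$ has size $\Omega(\sqrt n/\log n)$.*

On these graphs, both covering bounds are $N^{\Omega(1)}\sqrt T$, while the single-task regret of Relay-OMD is $O(\sqrt T)$.

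### 3.2 Extension to Group Norm Regularizers

Proposition 2 decreases the width by one at each level of the recursion. One can halve it instead, because among two mutually incomparable sets, one has at most half the total width. We use intervals of the causal order as tasks, and run on each of them mirror descent with a group norm composed with a linear sharing map.

**Proposition 5.** *There is an absolute constant $C$ such that, for every $w\ge1$, there is a $(w,\rho)$-profitable strategy with*
$$\rho=\big(2w\log_2(2NT)\big)^{C\log_2(2w)}.$$

For instance, when $T$ is polynomial in $N$ and $\log\alpha_2=o(\sqrt{\log N})$, the single-task regret is $N^{o(1)}\sqrt T$, whatever the domination number.

### 3.3 A Stronger Lower Bound

In view of (1), one may hope to bring $\rho$ down to $O(w)$. This is impossible, even for one task in dimension one.

**Theorem 6.** *For all integers $b\ge2$ and $r\ge1$, there is a graph with $N\le b^{2r(b+3)}$ and $b^r\le\alpha_2\le(2b)^r$ on which the following holds for all large $T$. For every algorithm, possibly randomized and knowing the graph, there is a fixed sequence of activations and linear losses such that*
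$$\sup_{\boldsymbol u\in\boldsymbol V_0}\mathbb E\,R_T(\boldsymbol u)\ge\frac12\Big(\frac b5\Big)^r\sqrt T.$$

For $r=1$, the regret is at least $\alpha_2\sqrt T/20$. For $b=200$ and growing $r$, it exceeds $\sqrt{\alpha_2T}$ by a factor $2^{r-1}=N^{\Omega(1)}$. Hence (1) is not tight even up to logarithmic factors in $N$.

The construction presents an agent with a run of identical gradients. The run may be one of $b$ parallel runs, in which case the agent should bet heavily on it. The agent may also be one of $b$ agents about to lose the same bet. It cannot tell the two cases apart.

### 3.4 Additional Remarks

**Remark 1 (Known activations).** If the activations are known in advance, Dilworth's theorem (Dilworth, 1950) partitions the causal order into at most $\alpha_2$ chains. Running gradient descent along each chain gives single-task regret $\sqrt{\alpha_2T}$. Theorem 6 therefore measures the cost of not knowing who else is active. Its proof uses the absence of a global clock.

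**Remark 2 (Other protocols).** The upper bounds use only the width of the causal order, so they also cover time-varying graphs and arbitrary message delays. If agents can send but not fetch, this width is at most the independence number of $G$, which then replaces $\alpha_2$ in Theorem 1.

## 4 Algorithms

We now make the strategy of Proposition 2 explicit. For an order $P$ and $k\ge1$, let $U_0=P$ and
$$U_{i+1}=\big\{t\in P:\ \{s\in U_i:s\prec t\}\text{ contains an antichain of size }k\big\}.\tag{5}$$
The *$k$-epochs* of $P$ are the sets $E_i=U_i\setminus U_{i+1}$.

**Algorithm 1** (computation of $h_t$)

*Input:* the relayed past ${\downarrow}t$ and a bound $w\ge\alpha_2$. Set $\epsilon=1/(4w)$ and $P={\downarrow}t$.

For $k=w,w-1,\dots,1$:

1. Compute the $k$-epochs of $P$, and let $E_e$ be the one containing $t$.
2. Set $Y=S(E_0\cup\dots\cup E_{e-2})$ and $m=\max_{i\le e-2}\|S(E_0\cup\dots\cup E_i)\|$. Both are zero if $e<2$.
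3. Set $c^{(k)}=\frac2\epsilon\big(Y-\mathrm{Proj}(Y,(1-\epsilon)m)\big)$, and replace $P$ by $E_e$.

Return $h_t=32w^2\sum_{k=1}^w(8w)^{4(w-k)}c^{(k)}$.

Widths can be computed by bipartite matching, so the running time and the message length are polynomial in $w$, $T$ and $d$. Beyond $N$, the agents need to know nothing about the graph except the bound $w$. The strategy of Proposition 5 is also explicit, but a direct implementation takes time $d\,(NT)^{O(w)}$.

## 5 Conclusion

We showed that $\alpha_2$ controls the regret of online learning on a network, and that the dependence on it is not the square root suggested by the known lower bound. We did not determine this dependence exactly. In the worst case, it is at least linear, and at most quasi-polynomial in the sense of Proposition 5. Two directions remain open: (1) closing this gap, and (2) obtaining similar guarantees with short messages.

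## A Technical Proofs

All orders are finite, and subsets carry the induced order. For a subset $A$, let
$$M(A)=\max\{\|S(D)\|:\ D\text{ is a down-set of }A\}.$$
We use the following elementary facts.

- Down-sets, up-sets, intersections of convex sets, and convex subsets of convex sets are convex.
- If $A$ is convex in $P$, then ${\downarrow}A\setminus A$ is a down-set. Hence $\|S(A)\|\le2M(P)$.
- An order of width at most $w$ has at most $w$ maximal elements and at most $w$ minimal elements. By Dilworth's theorem, it can be partitioned into at most $w$ chains.

### A.1 Proof of Theorem 1

By (4), $-z_t=g_t+\lambda_t\nu_t$ with $\lambda_t\ge0$. Moreover $\|z_t\|\le1$ and $\langle-z_t,\nu_t\rangle\ge0$. For $u\in V$ we have $\langle\nu_t,x_t-u\rangle\ge0$, and $\tilde x_t-x_t$ is a nonnegative multiple of $\nu_t$. Therefore
$$\ell_t(x_t)-\ell_t(u)\le\langle g_t,x_t-u\rangle\le\langle-z_t,x_t-u\rangle\le\langle z_t,u-\tilde x_t\rangle.$$
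Let $S_i=\sum_{t:\,i_t=i}z_t$ and $S=\sum_iS_i$. We apply Definition 1 to the first term of $\tilde x_t$, and (2) with $a=0$ to the second. This gives
$$R_T(\boldsymbol u)\le\langle S,\bar u\rangle-\eta\|S\|^2+\eta\rho T+\sum_{i=1}^N\Big(\langle S_i,u_i-\bar u\rangle-\frac{\eta'}2\|S_i\|^2\Big)+\frac{\eta'T}2.$$
The first three terms sum to at most $1/(4\eta)+\eta\rho T=\sqrt{\rho T}$. The others vanish if $\sigma=0$. Otherwise they sum to at most $(N-1)\sigma^2/(2\eta')+\eta'T/2=\sigma\sqrt{(N-1)T}$. ∎

### A.2 Proof of Proposition 2

We first analyze the shared component on a sequence.

**Lemma 7.** *Let $\epsilon\in(0,1)$, and let $y_0,y_1,\dots$ be vectors of which finitely many are nonzero. Set $Y_i=\sum_{l\le i}y_l$, $m_i=\max_{l\le i}\|Y_l\|$, $m_\infty=\max_im_i$, and*
$$\nabla_i=\frac2\epsilon\Big(Y_i-\mathrm{Proj}\big(Y_i,(1-\epsilon)m_i\big)\Big),$$
*with all quantities equal to zero for $i<0$. Then $\|\nabla_i\|\le2m_i$, and for every $a\ge0$*
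$$\sum_{i\ge a}\langle\nabla_{i-2},y_i\rangle\ge(1-\epsilon)m_\infty^2-m_{a-1}^2-\frac5\epsilon\sum_i\|y_i\|^2.$$

*Proof.* Define
$$\Phi(Y,m)=(1-\epsilon)m^2+\frac1\epsilon\big(\|Y\|-(1-\epsilon)m\big)_+^2,\qquad\Phi_i=\Phi(Y_i,m_i).$$
Since $\|Y_i\|\le m_i$, we have $(1-\epsilon)m_i^2\le\Phi_i\le m_i^2$ and $\|\nabla_i\|\le2m_i$.

The convex function $m\mapsto\Phi(Y,m)$ is minimized at $m=\|Y\|$. As $m_i\in\{m_{i-1},\|Y_i\|\}$, we get $\Phi_i\le\Phi(Y_i,m_{i-1})$. The gradient of $\Phi$ in $Y$ equals $\nabla_i$ at $(Y_i,m_i)$, and it is $(2/\epsilon)$-Lipschitz in each of its two arguments. Using also $|m_i-m_{i-1}|\le\|y_i\|$, we obtain
$$\Phi_i\le\Phi_{i-1}+\langle\nabla_{i-1},y_i\rangle+\frac1\epsilon\|y_i\|^2,\qquad\|\nabla_{i-1}-\nabla_{i-2}\|\le\frac4\epsilon\|y_{i-1}\|.$$
Hence $\langle\nabla_{i-2},y_i\rangle\ge\Phi_i-\Phi_{i-1}-\frac1\epsilon\|y_i\|^2-\frac4\epsilon\|y_{i-1}\|\|y_i\|$. Summing over $i\ge a$ and applying the Cauchy–Schwarz inequality proves the claim. ∎

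Call an order *$k$-narrow* if $\{s:s\prec t\}$ has width at most $k$ for each of its elements $t$.

The sets $U_i$ in (5) are up-sets. They decrease, and $U_{i+1}$ contains no minimal element of $U_i$. So the $k$-epochs partition $P$, and each of them is $(k-1)$-narrow. The index $e(t)$ of the epoch of $t$ is nondecreasing along $\prec$, and it depends only on ${\downarrow}t$.

**Lemma 8.** *Let $P$ be $k$-narrow. If $s,t\preceq r$ and $e(t)\ge e(s)+2$, then $s\prec t$.*

*Proof.* By (5), there is an antichain $Q\subseteq U_{e(s)+1}$ of size $k$ strictly below $t$. We have $s\notin Q$, and $s\ne r$ because $e(s)<e(r)$. So $Q\cup\{s\}$ consists of $k+1$ elements strictly below $r$, and $s$ must be comparable to some $q\in Q$. If $q\prec s$, then $s$ lies in the up-set $U_{e(s)+1}$, which is false. Hence $s\prec q\prec t$. ∎

**Proof of Proposition 2.** We show by induction on $k\le w$ that some causal strategy $h^k$ satisfies, on every $k$-narrow order $P$ of width at most $w$,
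$$\sum_{t\in P}\langle h^k_t,z_t\rangle\ge M(P)^2-\rho_kZ(P),\qquad\rho_k=w(8w)^{4k}.\tag{6}$$
The case $k=w$ gives the proposition. For $k=0$, the order is an antichain with at most $w$ elements, and $h^0=0$ satisfies (6) by the Cauchy–Schwarz inequality.

Let $k\ge1$ and $\epsilon=1/(4w)$. For $r\in P$, consider the sequence $y_i^r=S(E_i\cap{\downarrow}r)$, and denote by $m_i^r$ and $\nabla_i^r$ the associated quantities of Lemma 7. The shared component is $c_t=\nabla^t_{e(t)-2}$, which is causal. By Lemma 8, if $t\preceq r$ and $i\le e(t)-2$, then $y_i^t=y_i^r$. Therefore
$$c_t=\nabla^r_{e(t)-2}\qquad\text{for all }t\preceq r.\tag{7}$$
Set $m=\max_rm^r_\infty$ and $\delta^2=\sum_iM(E_i)^2$. Since $E_i\cap{\downarrow}r$ is a down-set of $E_i$, we have $\sum_i\|y_i^r\|^2\le\delta^2$ for every $r$.

*Branches.* Call *branch* a nonempty set $A={\downarrow}r\setminus D$, where $D$ is a down-set. Let $a$ be the smallest epoch index in $A$, attained at $s\in A$. For $i\ge a+2$, Lemma 8 shows that every element of $E_i\cap{\downarrow}r$ is above $s$, hence outside $D$. So $A\cap E_i=E_i\cap{\downarrow}r$ for these $i$.

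The two remaining parts, $A\cap E_a$ and $A\cap E_{a+1}$, are convex in their epochs, so their sums have norm at most $2\delta$. On each of them, $c_t$ is constant by (7) and has norm at most $2m$. Together with Lemma 7, this gives
$$\|S(A)\|\le2m+4\delta,\qquad\sum_{t\in A}\langle c_t,z_t\rangle\ge-\epsilon m^2-8m\delta-\frac5\epsilon\delta^2.\tag{8}$$

A down-set with maximal elements $r_1,r_2,\dots$ is the disjoint union of at most $w$ branches, namely the sets ${\downarrow}r_j\setminus\bigcup_{l<j}{\downarrow}r_l$. Hence
$$M(P)^2\le w^2(2m+4\delta)^2\le8w^2m^2+32w^2\delta^2.\tag{9}$$

*The shared gain.* Choose $r_0$ with $m^{r_0}_\infty=m$. By (7) and Lemma 7 with $a=0$, the gain of $c$ on ${\downarrow}r_0$ is at least $(1-\epsilon)m^2-5\delta^2/\epsilon$. The rest of $P$ is a disjoint union of at most $w$ branches. Using (8) and $w+1\le2w$, we get
$$\sum_{t\in P}\langle c_t,z_t\rangle\ge\frac{m^2}2-8wm\delta-40w^2\delta^2\ge\frac{m^2}4-104w^2\delta^2.$$
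By (9), the gain of $32w^2c$ is thus at least $M(P)^2-3360w^4\delta^2\ge M(P)^2-(8w)^4\delta^2$.

*The private gains.* Let $h'_t$ be the output of $h^{k-1}$ run on the order $E_{e(t)}$. This is causal, because $E_{e(t)}\cap{\downarrow}t$ is determined by ${\downarrow}t$. By the induction hypothesis, the gain of $h'$ on $P$ is at least $\delta^2-\rho_{k-1}Z(P)$. So $h^k=32w^2c+(8w)^4h'$ satisfies (6). Unrolling this recursion yields Algorithm 1. ∎

### A.3 Proof of Proposition 4

Given a graph $H$, let $\widehat H$ be obtained by placing a new node in the middle of each edge, and joining all new nodes into a clique. Two distinct nodes of $H$ are at distance at most $2$ in $\widehat H$ if and only if they are adjacent in $H$. Denoting the independence number by $\alpha$, and the number of nodes by $|\cdot|$, we have
$$\alpha(H)\le\alpha_2(\widehat H)\le\alpha(H)+1,\qquad|\widehat H|\le|H|^2.\tag{10}$$

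Erdős (1961) showed that there are triangle-free graphs on $n$ nodes with independence number $O(\sqrt n\log n)$. Let $H$ be the complement of such a graph, and let $G=\widehat H$. Then $\alpha_2\le3$ by (10). Each node of $G$ dominates at most two nodes of $H$, so $\gamma\ge n/2$. Each clique of $G^2$ meets $H$ in a clique, which has size $O(\sqrt n\log n)$. ∎

### A.4 Proof of Proposition 5

Let $P$ have width at most $w$ and at most $T$ elements. Set $n=\lceil\log_2T\rceil+1$ and $\Lambda=2w\log_2(2NT)$. The notation $\Lambda^{O(1)}$ hides absolute constants only.

For $1\le k\le w$, $v\in P$ and $0\le j<n$, define the *task* $X^k_{v,j}$ and its amplitude by
$$X^k_{v,j}=\big\{t\succeq v:\ |[v,t]|\le2^j\text{ and }[v,t]\text{ has width at most }k\big\},\qquad m^k_{v,j}=\max_{t\in X^k_{v,j}}M([v,t]).$$
A task is a down-set of ${\uparrow}v$, hence convex. Whether it contains $t$ depends only on ${\downarrow}t$. We define measures on $P$ by $\mu_0=0$ and
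$$\mu_k(A)=\sum_{v\in A}\sum_{j<n}2^{-j}\big(m^k_{v,j}\big)^2.$$
The first lemma shows that tasks overlap little, yet control every convex set of small width.

**Lemma 9.** *(i) For each $k$ and $t$, we have $\sum_{v,j}2^{-j}\,\mathbb I\{t\in X^k_{v,j}\}\le wn$. (ii) If $A$ is convex and has width at most $k$, where $0\le k\le w$, then $M(A)^2\le8w^4n\,\mu_k(A)$.*

*Proof.* (i) Partition $P$ into at most $w$ chains. On a given chain, the $l$-th highest element $v\preceq t$ satisfies $|[v,t]|\ge l$. So for each $j$, at most $w2^j$ elements $v$ contribute.

(ii) The case $k=0$ is trivial. The down-sets of $A$ satisfy the same hypotheses as $A$, so it suffices to bound $\|S(A)\|$. Split $A$ into the convex layers
$$A_j=\{t\in A:\ 2^{j-1}<|A\cap{\downarrow}t|\le2^j\},\qquad0\le j<n.$$
List the minimal and the maximal elements of $A_j$. Classify each $t\in A_j$ by the first minimal element $a\preceq t$ and the first maximal element $r\succeq t$. This yields at most $w^2$ convex pieces per layer.

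Consider a nonempty piece $B\subseteq[a,r]$ of $A_j$. For each $v\in A\cap{\downarrow}a$, convexity gives $[v,r]\subseteq A\cap{\downarrow}r$. Hence $r\in X^k_{v,j}$ and $\|S(B)\|\le2m^k_{v,j}$. There are more than $2^{j-1}$ such elements $v$, so averaging gives
$$\|S(B)\|^2\le8\sum_{v\in A}2^{-j}\big(m^k_{v,j}\big)^2.$$
The Cauchy–Schwarz inequality over the at most $w^2n$ pieces concludes the proof. ∎

The second lemma compares a potential with the sum of its increments as they are perceived locally.

**Lemma 10.** *Let $Q$ be an order of width at most $w$ with at most $T$ elements. Let $\Psi$ be a function on its down-sets such that, for some $\beta$ and all down-sets $D,D'$,*
$$|\Psi(D\cup D')+\Psi(D\cap D')-\Psi(D)-\Psi(D')|\le\beta\,M(D\setminus D')\,M(D'\setminus D).\tag{11}$$
*Then there is a list $\mathcal F$ of pairs $(A,B)$ of disjoint convex sets, with no element of $A$ comparable to an element of $B$, such that*
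$$\Big|\Psi(Q)-\Psi(\emptyset)-\sum_{t\in Q}\big(\Psi({\downarrow}t)-\Psi({\downarrow}t\setminus\{t\})\big)\Big|\le\beta\sum_{(A,B)\in\mathcal F}M(A)M(B).$$
*Moreover, each element of $Q$ belongs to at most $34w^4n^2$ of the sets $A\cup B$.*

*Proof.* Partition $Q$ into at most $w$ chains. For $0\le j<n$, cut each chain, starting from its bottom, into consecutive runs $a\preceq\dots\preceq b$, each as long as possible subject to $|[a,b]|\le2^j$. Call the intervals $[a,b]$ the *$j$-hulls*, and declare $Q$ to be the only $n$-hull. For all $j\le n$, hulls have two properties.

(a) *A convex set with at most $2^{j+1}$ elements meets at most $4w$ of the $j$-hulls.* Let $[a_1,b_1],[a_2,b_2],\dots$ be the hulls of one chain. A convex set meeting the $i$-th and the $i'$-th, with $i'\ge i+4$, contains the disjoint intervals $[a_{i+1},a_{i+2}]$ and $[a_{i+3},a_{i+4}]$. By maximality of the runs, each of these has more than $2^j$ elements.

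(b) *An up-set splits at most $w$ of the $j$-hulls.* Here, splitting a set means containing some but not all of it. An up-set that splits $[a,b]$ contains $b$ but not $a$, which happens for at most one run per chain.

*Nested partitions.* Let $\mathcal P_n=\{Q\}$. To obtain $\mathcal P_j$, cut each block $X\in\mathcal P_{j+1}$ according to membership in the up-sets ${\uparrow}a$ and $Q\setminus{\downarrow}b$, for all $j$-hulls $[a,b]$ that meet $X$. Every block of $\mathcal P_j$ is then convex and contained in a $j$-hull. In particular, $\mathcal P_0$ consists of singletons.

(c) *A $(j+1)$-hull $H$ meets at most $33w^3n$ blocks of $\mathcal P_j$.* Fix $l$ with $j\le l<n$. By (a), $H$ meets at most $4w$ of the $(l+1)$-hulls, and each of these meets at most $4w$ of the $l$-hulls. Hence the blocks of $\mathcal P_{l+1}$ that meet $H$ are cut using at most $32w^2$ up-sets in total. Over all $l$, this gives at most $32w^2n$ up-sets. Two elements of $H$ that belong to the same ones lie in the same block of $\mathcal P_j$. Along each chain, the membership pattern takes at most $32w^2n+1$ values, which proves (c).

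*Telescoping.* For a convex set $X$, let $\Delta(X)=\Psi({\downarrow}X)-\Psi({\downarrow}X\setminus X)$. Let $A_1,\dots,A_r$ be the sub-blocks of $X\in\mathcal P_{j+1}$, sorted by the number of cutting up-sets that contain them, in increasing order. If $s\prec t$ lie in different sub-blocks, then that of $s$ comes first. So each set
$$D_i=({\downarrow}X\setminus X)\cup A_1\cup\dots\cup A_i$$
is a down-set.

We apply (11) to $D={\downarrow}A_i$ and $D'=D_{i-1}$. Their union is $D_i$, and their intersection is ${\downarrow}A_i\setminus A_i$. Their differences are $A_i$ and $B_i=D_{i-1}\setminus{\downarrow}A_i$. As the two differences of a pair of down-sets, $A_i$ and $B_i$ are convex and mutually incomparable. Summing over $i$ gives
$$\Big|\Delta(X)-\sum_i\Delta(A_i)\Big|\le\beta\sum_iM(A_i)M(B_i).$$
Let $\mathcal F$ collect the pairs $(A_i,B_i)$ over all blocks and levels. Summing the last display over these blocks proves the inequality.

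*Overlap.* At each level, an element $s$ lies in exactly one set $A_i$. If $s\in B_i$, then ${\uparrow}s$ meets $X$ and avoids $A_i$, so it splits a $(j+1)$-hull containing $X$. By (b) and (c), this happens for at most $33w^4n$ blocks $A_i$ per level. There are $n$ levels. ∎

**Proof of Proposition 5.** Fix $k\ge1$, and let $k'=\lfloor k/2\rfloor$.

*The strategy of one task.* Let $X=X^k_{v,j}$ and $m=m^k_{v,j}$. We use compound vectors with one block in $\mathbb R^d$ for each set $J$ of at most $w$ names. There are at most $(NT+1)^w$ blocks. For $t\in X$, the linear map $B_t$ copies a vector into every block $J$ such that no element of $[v,t]$ has its name in $J$, and sets the other blocks to zero. Let $\boldsymbol S(A)=\sum_{t\in A}B_tz_t$.

If $A\subseteq X$ is convex, each block of $\boldsymbol S(A)$ is the sum over a down-set of $A$. Every down-set $D$ of $A$ occurs, by taking for $J$ the names of the minimal elements of $A\setminus D$. Let $q=8w^2\ln(NT+1)$, and let $\|\cdot\|_{2,q}$ be the $\ell_q$ norm of the Euclidean norms of the blocks. Since $e^{1/(4w)}\le1+1/(2w)$, we have
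$$M(A)^2\le\|\boldsymbol S(A)\|_{2,q}^2\le\Big(1+\frac1{2w}\Big)M(A)^2.\tag{12}$$

For $q\ge2$, the function $F=\|\cdot\|_{2,q}^2$ has a gradient that is $2q$-Lipschitz from this norm to its dual (Kakade et al., 2012). The strategy of the task is
$$c_t=B_t^\top\,\nabla F\big(\boldsymbol S([v,t]\setminus\{t\})\big)\quad\text{for }t\in X,$$
and $c_t=0$ elsewhere. It is causal.

For down-sets $D$ of $X$, let $\Psi(D)=F(\boldsymbol S(D))$, and set $\pi_t=\Psi([v,t])-\Psi([v,t]\setminus\{t\})$. By smoothness and (12), $\Psi$ satisfies (11) with $\beta=3q$, and
$$\langle c_t,z_t\rangle\ge\pi_t-2q\|z_t\|^2.\tag{13}$$

*The gain of one task.* Let $D$ be a down-set of $X$ of width at most $k$, and apply Lemma 10 to the order $D$. For each pair $(A,B)\in\mathcal F$, the widths of $A$ and $B$ add up to at most $k$, so one of them is at most $k'$. Lemma 9(ii) then gives
$$M(A)M(B)\le8w^4n\sqrt{\mu_k(A\cup B)\,\mu_{k'}(A\cup B)}.$$
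By the Cauchy–Schwarz inequality and the overlap bound of Lemma 10,
$$\Big|\Psi(D)-\sum_{t\in D}\pi_t\Big|\le\Lambda^{O(1)}\sqrt{\mu_k(X)\mu_{k'}(X)}.\tag{14}$$

Let $r_0\in X$ attain $m$, and let $r_1,r_2,\dots$ be the at most $w$ maximal elements of $X$. Set $D_i=[v,r_i]$ and $D_i'=D_i\cap\bigcup_{l<i}D_l$. These are down-sets of $X$ of width at most $k$, and the differences $D_i\setminus D_i'$ partition $X$. By (12), $\Psi(D_0)\ge m^2$. For $i\ge1$, we have $M(D_i')\le M(D_i)\le m$, so (12) gives $\Psi(D_i)-\Psi(D_i')\ge-m^2/(2w)$. Applying (14) to each $D_i$ and $D_i'$, and then using (13), we obtain
$$\sum_{t\in X}\langle c_t,z_t\rangle\ge\frac{m^2}2-\Lambda^{O(1)}\Big(\sqrt{\mu_k(X)\mu_{k'}(X)}+Z(X)\Big).$$

*Summing over tasks.* Let $h^k$ be the sum of the strategies of all tasks $X^k_{v,j}$, with weights $4\cdot2^{-j}$. By the Cauchy–Schwarz inequality and Lemma 9(i), its gain is at least
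$$2\mu_k(P)-\Lambda^{O(1)}\Big(\sqrt{\mu_k(P)\mu_{k'}(P)}+Z(P)\Big)\ \ge\ \mu_k(P)-\kappa\big(\mu_{k'}(P)+Z(P)\big),$$
where $\kappa=\Lambda^{O(1)}\ge1$ depends neither on $k$ nor on $P$.

Finally, let $k_i=\lfloor w/2^i\rfloor$ and $I=\lfloor\log_2w\rfloor+1$, so that $k_I=0$. The lower bounds telescope, and the gain of $\sum_{i<I}\kappa^ih^{k_i}$ is at least $\mu_w(P)-I\kappa^IZ(P)$. We multiply this strategy by $8w^4n$ and apply Lemma 9(ii) to $A=P$. The result is $(w,\rho)$-profitable with $\rho=8w^4nI\kappa^I=\Lambda^{O(\log_2(2w))}$. ∎

### A.5 Proof of Theorem 6

Let $H$ be a graph with a *hub*, that is, a node adjacent to all others. A *scenario* on $H$ is a random sequence $(i_t,\xi_t)_{t\le L}$ of nodes and signs that takes finitely many values and whose last node is the hub. Its causal order is generated by the pairs $s<t$ with $i_s,i_t$ equal or adjacent. This is the causal order of the same activations on the graph $\widehat H$ of Appendix A.3.

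The *view* $\mathcal V_t$ consists of $i_t$ and of the subsequence $(i_s,\xi_s)_{s\prec t}$, without its global indices. A scenario is *fair* if
$$\mathbb E\sum_{t\le L}f(\mathcal V_t)\,\xi_t=0\qquad\text{for every real function }f.$$
Its *ratio* is $\mathbb E[S^2]/\mathbb E[L]$, where $S=\sum_t\xi_t$. Taking $f=1$ shows that a fair scenario has $\mathbb ES=0$.

When independent copies of a fair scenario are concatenated, the hub makes each copy causally precede the next. A view then consists of all earlier copies and of a view in the current one. Conditioning on the earlier copies shows that the concatenation is fair.

**Lemma 11.** *If $H$ has a fair scenario of ratio $\rho$, then for all large $T$, every algorithm on $\widehat H$ has expected single-task regret at least $\frac12\sqrt{\rho T}$ on some fixed sequence.*

*Proof.* Play $K=\lfloor T/(2\mathbb EL)\rfloor$ independent copies, with losses $\ell_t(x)=-\xi_t\langle x,e_1\rangle$. Start a copy only if enough steps remain for its longest realization, and fill the unused steps with zero losses.

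Once the random seeds of the agents are fixed, each prediction is a function of the view. By fairness, each copy that is started contributes zero to the expected loss of the algorithm. The best comparator has loss $-|\sum_t\xi_t|$.

By Hoeffding's inequality, all $K$ copies are played with probability $1-e^{-\Omega(T)}$. The central limit theorem then shows that the expected regret is at least
$$\big(\sqrt{2/\pi}-o(1)\big)\sqrt{K\,\mathbb ES^2}=\big(\pi^{-1/2}-o(1)\big)\sqrt{\rho T}.$$
Since $\pi^{-1/2}>1/2$, some realization of the sequence has the required regret. ∎

**Lemma 12.** *For $b\ge2$, there is a graph $H_b$ with a hub, at most $b^{b+3}$ nodes, and $b\le\alpha(H_b)\le2b-1$, that has a fair scenario of ratio at least $b^2/9$.*

*Proof.* Consider the complete $b$-ary tree of depth $b$. Besides the hub, the nodes of $H_b$ are the pairs $(j,v)$, where $j\le b$ is a *lane* and $v$ is a vertex of the tree other than the root. Two distinct nodes $(j,v)$ and $(j',v')$ are adjacent, except in two cases:

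- $j=j'$, and $v,v'$ are siblings;
- $j\ne j'$, and $v,v'$ lie on a common path from the root to a leaf.

Siblings in one lane form an independent set of size $b$. Conversely, an independent set has at most $b$ nodes in each lane. Suppose that it has two nodes in each of two lanes. A vertex that shares a path with each of two siblings is a strict ancestor of both. Each of the two pairs would thus be strictly higher in the tree than the other, which is impossible. Hence $\alpha(H_b)\le b+(b-1)$.

Draw a uniform path $v_1,\dots,v_b$ from a child of the root to a leaf, and a uniform lane $j$. Independently, draw $\tau\in\{0,\dots,b\}$ with probabilities $p_0$ and $p_l=p_0(1+1/b)^{b-l}$ for $l\ge1$. Normalization gives $b+1\le1/p_0\le3b$.

- If $\tau=0$, then for every lane $j'$, activate $(j',v_1),\dots,(j',v_b)$ with sign $+1$.
- If $\tau\ge1$, activate $(j,v_1),\dots,(j,v_{\tau-1})$ with sign $+1$. Then activate $(j,v)$ with sign $-1$, for $v=v_\tau$ and for each of its siblings.

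In both cases, finish by activating the hub with an independent uniform sign.

Whenever a node $(j,v)$ is activated, its past consists of the ancestors of $v$ in the same lane, all with sign $+1$. Its view is therefore always the same. If $v$ has depth $l$, this node receives the signs $+1$ and $-1$ with respective probabilities
$$b^{-l}\Big(p_0+\frac1b\sum_{l'>l}p_{l'}\Big)\qquad\text{and}\qquad b^{-l}p_l.$$
These are equal, because $p_b=p_0$ and $p_l-p_{l+1}=p_{l+1}/b$ for $1\le l<b$. So the scenario is fair. Finally,
$$\mathbb ES^2\ge p_0b^4\ge b^3/3,\qquad\mathbb EL\le p_0(b^2+1)+2b\le3b.\qquad∎$$

The lexicographic product $H[H']$ has nodes $(i,i')$. Two of them, $(i,i')$ and $(j,j')$, are adjacent if $i,j$ are adjacent, or if $i=j$ and $i',j'$ are adjacent. Its independence number is $\alpha(H)\alpha(H')$, and the pair of hubs is a hub.

**Lemma 13.** *If $H$ and $H'$ have fair scenarios of ratios $\rho$ and $\rho'$, then $H[H']$ has a fair scenario of ratio at least $\rho\rho'/2$.*

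*Proof.* A *block* is the concatenation of $K$ independent copies of the scenario on $H'$, with all signs multiplied by one independent uniform sign $\varepsilon$. A block is fair. Denote its sum by $S'$ and its length by $L'$. By the central limit theorem, and because $2/\pi>1/2$, we can fix $K$ so that
$$(\mathbb E|S'|)^2\ge\frac{\rho'}2\,\mathbb EL'.$$
Let $\chi$ be the sign of $S'$, with $\chi=\varepsilon$ if $S'=0$. Then $\chi$ is uniform and independent of $(|S'|,L')$.

Draw the scenario on $H$. Replace each step $(i_t,\xi_t)$ by an independent block, conditioned on $\chi=\xi_t$ and played on $\{i_t\}\times H'$. If $s\prec t$, then all of block $s$ precedes all of block $t$. Blocks of incomparable steps are mutually incomparable. So a view in block $t$ consists of the blocks $s\prec t$, the node $i_t$, and a view within the block.

Fix a function $f$ of the views. Conditionally on the outer scenario, the expected contribution of block $t$ to the fairness sum has the form $\phi(\mathcal V_t,\xi_t)$. Averaging over the two signs removes the conditioning of that block, so its fairness gives $\phi(\mathcal V,1)+\phi(\mathcal V,-1)=0$. Hence $\phi(\mathcal V_t,\xi_t)=\phi(\mathcal V_t,1)\,\xi_t$. Since the outer scenario is fair, so is the new one.

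Let $S$ and $L$ be the sum and the length of the outer scenario. The new scenario has expected length $\mathbb EL\cdot\mathbb EL'$, and its sum has conditional expectation $S\cdot\mathbb E|S'|$. By Jensen's inequality, its ratio is at least $\rho\rho'/2$. ∎

**Proof of Theorem 6.** Let $H$ be the $r$-fold lexicographic power of $H_b$, and let $G=\widehat H$. By (10), we have $N\le b^{2r(b+3)}$ and
$$b^r\le\alpha_2\le(2b-1)^r+1\le(2b)^r.$$
By Lemmas 12 and 13, $H$ has a fair scenario of ratio at least $(b^2/18)^r\ge(b/5)^{2r}$. Lemma 11 concludes the proof. ∎
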